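# A sharp threshold for the efficiency of Bayes and penalized likelihood Bernstein estimators of distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The order $m$ of a Bernstein polynomial model can be learned from the likelihood, through a penalty $\lambda(m)$ or a prior $e^{-\lambda(m)}$. We determine when the resulting estimator of the distribution function is efficient in integrated squared error. We consider densities that satisfy a Hölder and positivity condition and are not approximated extremely fast by the model. Suppose that $\lambda(m)=O(m\log m)$ and that $\lambda(m)/m$ has a limit in $[0,\infty]$. Then the penalized likelihood estimator and the posterior mean under the Bernstein–Dirichlet prior are asymptotically equivalent to the empirical distribution function, for all such densities, if and only if $\lambda(m)=o(m)$. The same condition is necessary and sufficient for a Bernstein–von Mises theorem in $L^2$. Geometric priors and AIC keep the order $1/n$ of the risk but can lose this equivalence. Poisson priors and BIC can lose a factor $\log n$ along a subsequence, and no more. A prior with $\lambda(m)\asymp m^{1/2}$ is efficient and also estimates positive Hölder densities at the minimax rate, up to logarithms.

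**Keywords** Bernstein polynomials · Distribution function estimation · Bernstein–von Mises theorem · Order selection · Mean integrated squared error · Efficiency

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution function $F_0$ with density $f_0$ on $[0,1]$, and write $F_n$ for their empirical distribution function. With $b_{k,m}(x)=\binom mk x^k(1-x)^{m-k}$, the Bernstein polynomial of a function $u$ is $B_mu=\sum_k u(k/m)b_{k,m}$.

Leblanc (2012) proved that the estimator $B_mF_n$ of Babu et al. (2002) is first-order efficient when $mn^{-1/2}\to\infty$. He also observed that the order $m\asymp n^{2/5}$, which is best for the density, destroys this property. Hjort and Walker (2001) had found the same conflict for kernel estimators. Leblanc left the choice of $m$ from the data open. The conflict makes this choice delicate, because the likelihood measures the fit of the density.

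We study the two likelihood-based ways of making the choice. Put $\beta_{k,m}=m\,b_{k,m-1}$ and let $\mathcal C_m$ be the set of densities

$$f=\sum_{k=0}^{m-1}w_k\beta_{k,m},\qquad w_k\ge0,\quad\sum_kw_k=1.\tag{1}$$

Write $F$ for the distribution function of $f$ and $L(f)=\prod_if(X_i)$.

* The *penalized likelihood estimator* is the distribution function of a maximizer of $\log L(f)-\lambda(m)$ over $m\ge1$ and $f\in\mathcal C_m$. Here we assume $\lambda(m)/\log m\to\infty$, so that a maximizer exists. AIC is $\lambda(m)=m$ and BIC is $\lambda(m)=(m/2)\log n$.
* The *Bayes estimator* is the posterior mean of $F$ under the prior of Petrone (1999). The order has probabilities $e^{-\lambda(m)}$. Given $m$, the weights are Dirichlet with parameters $\alpha((k/m,(k+1)/m])$, where $\alpha$ is a finite measure whose density is bounded away from zero.

Throughout, $\hat F$ stands for either estimator.

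Work on these methods has concentrated on the density. Ghosal (2001) and Kruijer and van der Vaart (2008) obtained posterior rates with exponential tails for the order, and Petrone and Wasserman (2002) proved consistency. Guan (2016) studied maximum likelihood weights. Rousseau (2010) obtained adaptive rates with a different family of beta mixtures.

For the distribution function, Bernstein–von Mises theorems are known for the Dirichlet process (Lo 1983) and for series and histogram priors (Rivoirard and Rousseau 2012; Castillo and Nickl 2014). Rivoirard and Rousseau also showed by example that a random model dimension can make such a theorem fail. Franssen et al. (2024) treat a Euclidean parameter in semiparametric mixtures. We know of no published theorem of this kind for Petrone's prior.

We show that efficiency is decided by whether $\lambda(m)/m$ tends to zero, and that the standard priors and penalties are on the wrong side of this threshold. Section 2 contains the assumptions and two lemmas. Sections 3 and 4 give the positive results, and Sect. 5 their converse. Section 6 returns to the conflict described above. Proofs are collected in the Appendix.

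## 2 Some basic results

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, so that $\mathrm{MISE}[\hat F]=\mathbb E\|\hat F-F_0\|^2$. We take $n\ge3$. The function $\lambda$ may depend on $n$, subject to

$$0\le\lambda(m)\le C_0\,m\log(mn)\quad\text{for all }m\tag{2}$$

with a constant $C_0$. Our regularity condition is that, for some $\eta,\delta\in(0,1]$ with $\eta(1+\delta)>1$,

$$f_0\text{ is Hölder continuous of order }\eta\quad\text{and}\quad\int_0^1f_0^{-\delta}<\infty.\tag{3}$$

This covers positive densities that are Hölder of order above $1/2$, and Lipschitz densities with finitely many zeros of finite order. With $d_m=\inf_{f\in\mathcal C_m}\|F-F_0\|_\infty$, we also assume

$$\log(1/d_m)=o(m^{1/3}).\tag{4}$$

Some condition of this type is needed. If $f_0$ is uniform and the prior is fixed, the posterior concentrates on $m=1$, that is, on $F_0$ itself.

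Condition (4) holds if a derivative of $F_0$ has a jump or a power singularity. Indeed, suppose that some $r$th difference of $F_0$ with step $t$ has modulus at least $ct^p$ for all small $t$, where $p<r$. Then $ct^p\le2^rd_m+(2mt)^r$, so $d_m$ decays at most polynomially. The beta mixture in Leblanc's simulations satisfies (3) and (4). A remark after Theorem 2 shows how to dispense with (4).

Define

$$J(m)=\big\lceil\{6m\log(mn)\}^{1/2}\big\rceil,\qquad R(m)=m^{1/2}\log^{3/2}(mn).$$

**Lemma 1**

(i) *Every $f\in\mathcal C_m$ is within uniform distance $n^{-2}$ of its orthogonal projection on the polynomials of degree at most $J(m)$.*

(ii) *If $p$ is a polynomial of degree at most $N\le m/2$, its coefficients in the basis $(b_{k,m-1})$ are bounded by $e^{6N^2/m}\|p\|_\infty$.* □

Let $\Pi_m$ be the prior on $\mathcal C_m$ given the order. Put $Z_m=\int L\,d\Pi_m$ and $\hat L_m=\max_{\mathcal C_m}L$.

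**Lemma 2** *There is a constant $C$, depending only on $\alpha$, such that $\hat L_m\le e^{CR(m)}Z_m$ for all $m$, all $n\ge3$ and all samples.* □

These lemmas suggest where the threshold lies. By Lemma 1, fitting a small oscillation of frequency $N$ takes an order $m\approx N^2/\log n$. An oscillation of amplitude $\rho$ is therefore ignored if $n\rho^2\lesssim\lambda(m)$. Its contribution $n\rho^2/N^2$ to $n\|\hat F-F_0\|^2$ can then reach $\lambda(m)/(m\log n)$. About $\log n$ frequencies can be ignored at once, for a total of order $\lambda(m)/m$. Theorems 1 and 3 make this heuristic rigorous.

## 3 MISE of the estimators

Set

$$\Lambda_n=\max\{\lambda(m)/m:\ \log^3n\le m\le n\}.$$

**Theorem 1** *Under (2), (3) and (4), both estimators satisfy*

$$n\,\mathbb E\|\hat F-F_n\|^2\le C\Lambda_n+o(1),\tag{5}$$

*where $C$ depends only on $f_0$, $\alpha$ and $C_0$. In particular, if $\Lambda_n\to0$, then $\mathrm{MISE}[\hat F]/\mathrm{MISE}[F_n]\to1$.* □

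For a fixed $\lambda$, we have $\Lambda_n\to0$ as soon as $\lambda(m)/m\to0$, however slowly. This is the counterpart, for an order learned from the likelihood, of Leblanc's condition $mn^{-1/2}\to\infty$.

The proof uses the fact that polynomials with nonnegative Bernstein coefficients are closed under multiplication. If a fitted density disagreed with the data along some test function, multiplying it by a suitable polynomial would give a much better fit at a controlled increase in order.

## 4 Asymptotic normality of the posterior

Let $\mathbb B$ be a standard Brownian bridge.

**Theorem 2** *Assume (2), (3), (4) and $\Lambda_n\to0$. Then*

$$\text{the posterior law of }n^{1/2}(F-F_n)\text{ converges weakly in }L^2[0,1]\text{ to the law of }\mathbb B\circ F_0,\tag{6}$$

*in probability. For $0<p<1$, the $L^2$ ball centred at the Bayes estimator and having posterior probability $p$ contains $F_0$ with probability tending to $p$.* □

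Condition (4) serves only to keep the order well above $\log^3n$. Suppose that the prior or the maximization is restricted to $m>\log^4n$, and that (2) and $\Lambda_n$ refer to these orders only. Then Theorems 1 and 2 hold, with the same proofs, for every density satisfying (3).

## 5 Loss of efficiency under linear penalties

The next result shows that the term $\Lambda_n$ in (5) cannot be removed by any fixed amount of smoothness.

**Theorem 3** *Assume (2). Let $s$ be a positive integer, put $\varepsilon=1/(7s+35)$ and*

$$\ell_n=\inf\{\lambda(m)/m:\ m>n^\varepsilon\},$$

*and suppose that $\liminf\ell_n>0$. Then there are a strictly positive density $f_0\in C^s[0,1]$ satisfying (3) and (4), a constant $c>0$, and a subsequence of sample sizes along which*

$$n\|\hat F-F_0\|^2\ge c\,\ell_n\quad\text{and}\quad n\|\hat F-F_n\|^2\ge c\,\ell_n$$

*with probability tending to one. In the Bayes case, (6) fails for this density.* □

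Theorems 1–3 together give our main conclusion.

**Corollary 1** *Suppose that $\lambda$ does not depend on $n$, satisfies (2), and that $\lambda(m)/m$ converges in $[0,\infty]$. The following are equivalent:*

(i) *$\lambda(m)=o(m)$;*

(ii) *$n\,\mathbb E\|\hat F-F_n\|^2\to0$ for every density satisfying (3) and (4);*

(iii) *in the Bayes case, (6) holds for every density satisfying (3) and (4).* □

For geometric priors and AIC, both $\Lambda_n$ and $\ell_n$ are of order one. For Poisson priors on the positive integers and BIC, both are of order $\log n$.

**Corollary 2** *Consider densities satisfying (3) and (4), and fix $s$.*

(i) *With a geometric prior or AIC, $\mathrm{MISE}[\hat F]=O(1/n)$. For some positive $C^s$ density, however, $n^{1/2}\|\hat F-F_n\|$ does not tend to zero in probability.*

(ii) *With a Poisson prior or BIC, $\mathrm{MISE}[\hat F]=O(n^{-1}\log n)$. This order is attained along a subsequence by some positive $C^s$ density.* □

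Along the subsequence in (ii), the empirical distribution function needs only $O(n/\log n)$ observations to match the MISE of $\hat F$.

## 6 The Hjort–Walker phenomenon

Higher order kernels can estimate a density and its distribution function well at the same time (see Bickel and Ritov 2003), but their estimates may be negative. Petrone's prior achieves this with genuine densities, in integrated squared error, once the tail of the order is changed. Square-root tails were used for the same density rate, in another model, by Rousseau (2010).

**Theorem 4** *Let the prior be fixed, with $\lambda(m)\asymp m^{1/2}$. If $f_0$ is strictly positive and belongs to the Hölder class of order $s>0$, then the posterior and its mean converge to $f_0$ in Hellinger distance at the rate $n^{-s/(2s+1)}\log^2n$. If also $s>1/2$ and (4) holds, then (6) holds and $\mathrm{MISE}[\hat F]/\mathrm{MISE}[F_n]\to1$.* □

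Uniform confidence bands are more demanding, and a single kink is enough to show it.

**Theorem 5** *Let $f_0(x)=3/4+|x-1/2|$, and let $\lambda$ be fixed with $\lambda(m)=m^{\nu+o(1)}$ for some $\nu>1/2$. For every $\varepsilon>0$, with probability tending to one,*

$$\|\hat F-F_0\|_\infty\ge n^{-2/(2\nu+3)-\varepsilon}.$$

*Hence $\hat F$ leaves every Kolmogorov–Smirnov band of fixed level with probability tending to one.* □

For geometric and Poisson priors the exponent $2/(2\nu+3)$ equals $2/5$, as in Hjort and Walker (2001). Taking $1/2<\nu<1$ shows that the uniform norm cannot replace the $L^2$ norm in Theorems 1 and 2.

## 7 Conclusion

Under the assumptions of Corollary 1, a Bernstein model whose order is learned from the likelihood estimates the distribution function efficiently exactly when the order is charged less than linearly. Counting the $m-1$ weights as parameters is too severe, since by Lemma 1 at most about $(m\log n)^{1/2}$ of them are effective. We have not settled whether (6) holds in the uniform norm when $\lambda(m)\asymp m^{1/2}$, nor whether these estimators share the second-order gain found by Leblanc (2012).

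## Appendix

The letters $C,c$ denote positive constants that may change from line to line. After the proofs of Lemmas 1 and 2, $n$ is taken large.

Let $[p]_S$ be the largest modulus of the coefficients of a polynomial $p$ in the basis $(b_{k,S})$, and let $\mathcal K_S$ be the set of polynomials for which these coefficients are nonnegative. Then

$$\|p\|_\infty\le[p]_{S+1}\le[p]_S,\qquad\mathcal K_S\subset\mathcal K_{S+1},\qquad\mathcal K_S\mathcal K_{S'}\subset\mathcal K_{S+S'},$$

and $\mathcal C_m$ is the set of densities in $\mathcal K_{m-1}$. We put $\tilde u(\theta)=u(\sin^2(\theta/2))$ for $0\le\theta\le\pi$, $P_nu=n^{-1}\sum_iu(X_i)$ and $P_fu=\langle f,u\rangle$. The orthonormal Legendre polynomials on $[0,1]$ are $e_j$, with $\|e_j\|_\infty=(2j+1)^{1/2}$.

**Proof of Lemma 1** By Derriennic (1981), the operator $Du=\sum_k\langle\beta_{k,m},u\rangle b_{k,m-1}$ satisfies

$$De_j=\gamma_je_j,\qquad\gamma_j=\prod_{i=1}^j\frac{m-i}{m+i}\le e^{-j^2/m}\qquad(0\le j<m).$$

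Thus $\sum_k\langle\beta_{k,m},e_j\rangle^2=m\gamma_j$, and $|\langle f,e_j\rangle|\le m^{1/2}e^{-j^2/(2m)}$ on $\mathcal C_m$. The Legendre terms with $j>J(m)$ therefore contribute at most $\sqrt2\,m^2(mn)^{-3}\le n^{-2}$. This proves (i).

Let $Ap=-\{x(1-x)p'\}'$, so that $Ae_j=j(j+1)e_j$. For $j\le N$, the Chu–Vandermonde identity gives

$$\frac1{\gamma_j}={}_2F_1(-j,j+1;1-m;1)=\sum_{l=0}^N\prod_{i=0}^{l-1}\frac{j(j+1)-i(i+1)}{(i+1)(m-1-i)}.$$

Such expansions are familiar from Durrmeyer quasi-interpolants (Berdysheva et al. 2006). Consequently $p=Du$, where

$$u=\sum_{l=0}^N\prod_{i=0}^{l-1}\frac{A-i(i+1)}{(i+1)(m-1-i)}\;p.$$

Since $Ap=-\tilde p''-(1-2x)p'/2$, the Bernstein and Markov inequalities bound $A$ by $2N^2$ in the uniform norm on polynomials of degree at most $N$. Hence

$$\|u\|_\infty\le\sum_l\frac{(3N^2)^l}{l!\,(m/2)^l}\|p\|_\infty\le e^{6N^2/m}\|p\|_\infty.$$

The coefficients of $p$ are the averages $\langle\beta_{k,m},u\rangle$, which proves (ii). □

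**Proof of Lemma 2** We use moment matching, as in Ghosal and van der Vaart (2001). Let $g\in\mathcal C_m$ and $g_1=(1-1/n)g+1/n\in\mathcal C_m$. By Carathéodory's theorem, there are weights $w'$, with at most $J(m)+1$ nonzero entries, whose mixture has the same Legendre coefficients as $g_1$ up to degree $J(m)$. By Lemma 1(i), that mixture is within $2n^{-2}$ of $g_1$.

Write the Dirichlet weights as $w_k=\Gamma_k/\sum_l\Gamma_l$, with independent gamma variables whose shapes lie in $[c/m,C]$ and have a bounded sum. Put $\epsilon=1/(6m^2n^2)$. Require $\Gamma_k\in[w_k'+\epsilon,w_k'+2\epsilon]$ whenever $w_k'>0$, and require the sum of the other $\Gamma_k$ to be at most $\epsilon$. These are at most $J(m)+2$ independent events, each of probability at least $(mn)^{-C}$. Their intersection has probability at least $e^{-CR(m)}$.

On this intersection $\sum_k|w_k-w'_k|\le6m\epsilon$. As $\beta_{k,m}\le m$, we get $f\ge g_1-3n^{-2}\ge(1-1/n)g$. Thus $Z_m\ge e^{-CR(m)}(1-1/n)^nL(g)$. □

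**A common representation.** Put $Z=\sum_me^{-\lambda(m)}Z_m$ in the Bayes case and $Z=\max_me^{-\lambda(m)}\hat L_m$ in the penalized case. In the latter, $Z_m$ refers to Lebesgue measure $\alpha$.

Given the data, let $(m,w)$ be a posterior draw or the maximizer, with density $f$ and distribution function $F$. Given also $(m,w)$, draw independent labels $K_i$ with probabilities $w_k\beta_{k,m}(X_i)/f(X_i)$. Put

$$h=n^{-1}\sum_i\beta_{K_i,m},$$

with distribution function $H$. We write $\mathbb P^X,\mathbb E^X$ for probability and expectation given the data. In both cases the following hold.

* **(P1)** The law of $(m,w,K)$ is bounded above by $Z^{-1}\prod_iw_{K_i}\beta_{K_i,m}(X_i)\,d\mu(m,w)$ for a probability measure $\mu$.
* **(P2)** $\mathbb P^X(m=S)\le e^{-\lambda(S)}\hat L_S/Z\le e^{CR(S)}$ for every $S$.
* **(P3)** $\mathbb E^X(P_fu-P_hu)^2\le C\|u\|_\infty^2/n$ and $\|\hat F-\mathbb E^XH\|_\infty\le C/n$.

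In (P1), $\mu$ is the prior or the point mass at the maximizer. Property (P2) follows from the definitions and Lemma 2. In the Bayes case, (P3) holds because, given $(m,K)$, the weights are Dirichlet with the label counts added to the prior parameters. In the penalized case, the likelihood equations read $w_k=n^{-1}\sum_i\mathbb P^X(K_i=k)$. Thus $\mathbb E^Xh=f$, and (P3) follows from the independence of the labels.

Define $\Delta(S)=\log^+(\hat L_S/Z)+R(S)$. Then

$$\log n\le R(S)\le\Delta(S)\le\lambda(S)+CR(S),\tag{7}$$

$$L(g)\le\Big(\int g\Big)^nZe^{\Delta(S)}\qquad(g\in\mathcal K_{S-1}).\tag{8}$$

By (P1), the event $\mathcal A=\{L(f)\ge Zn^{-2}\}$ has $\mathbb P^X(\mathcal A^c)\le n^{-2}$.

**Lemma 3** *On $\mathcal A$, for every $S\ge m$ and every polynomial $\chi$ of degree at most $S$,*

$$|(P_n-P_f)\chi|\le C\{P_n\chi^2\cdot\Delta(2S)/n\}^{1/2}+C[\chi]_S\,\Delta(2S)/n.\tag{9}$$

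*If $\chi\in\mathcal K_S$ and $[\chi]_S\le1$, then also*

$$P_f\chi\le2P_n\chi+6\Delta(2S)/n.\tag{10}$$

*Proof* If $|t|[\chi]_S\le1/2$, then $f(1+t\chi)\in\mathcal K_{2S-1}$. By (8),

$$P_n\log(1+t\chi)\le\log(1+tP_f\chi)+3\Delta(2S)/n.$$

Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, we obtain

$$t(P_n-P_f)\chi\le t^2P_n\chi^2+3\Delta(2S)/n.$$

Optimizing over $t$ gives (9), and $t=-1/2$ gives (10). □

**Lemma 4** *Let $f_0$ be any density, and let $g\in\mathcal C_{S_0}$ satisfy $\int f_0^2/g\le1+v$. With probability at least $1-3n^{-2}$,*

$$Z\ge L(f_0)e^{-nv-\lambda(S_0)-CR(S_0)}\quad\text{and}\quad\hat L_S\le L(f_0)e^{CR(S)}\ \text{ for all }S.$$

*Proof* We have $\mathbb E[L(f_0)/L(g)]\le e^{nv}$ and $\mathbb E[Z_S/L(f_0)]\le1$. Apply Markov's inequality at the levels $n^2e^{nv}$ and $(Sn)^2$, and then use (P2) and Lemma 2. □

**Proof of Theorem 1** We proceed in six steps.

*Step 1: a set of typical samples.* Put $u=B_{S-1}f_0-f_0+\|B_{S-1}f_0-f_0\|_\infty$, so that $0\le u\le CS^{-\eta/2}$. The density $g=(f_0+u)/(1+\int u)$ belongs to $\mathcal C_S$. From $f_0^2/(f_0+u)=f_0-u+u^2/(f_0+u)$ we get

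$$\int f_0^2/g\le1+C\int u^2/(f_0+u).\tag{11}$$

The last integrand is at most $u^{1+\delta}f_0^{-\delta}$. The right side is thus $1+O(S^{-\sigma})$, with $\sigma=\eta(1+\delta)/2>1/2$.

Fix $a$ with $1/(1+\sigma)<a<2/3$. Apply Lemma 4 with $S_0=\lceil n^{1/(1+\sigma)}\rceil$, together with (2), (7) and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Outside an event of probability $O(n^{-2})$,

$$D_n:=\|F_n-F_0\|_\infty\le n^{-1/2}\log n,\qquad\Delta(S)\le\min\{\lambda(S),n^a\}+CR(S)\ \text{ for all }S.\tag{12}$$

Fix a sample satisfying (12). By (P3) and Jensen's inequality, it suffices to prove, uniformly over such samples, that

$$n\,\mathbb E^X\|H-F_n\|^2\le C\Lambda_n+o(1).\tag{13}$$

Events of $\mathbb P^X$-probability $O(n^{-2})$ may be discarded.

*Step 2: very small and very large orders.* By monotonicity, every distribution function $G$ on $[0,1]$ satisfies

$$\|G-F_0\|_\infty^2\le2\|f_0\|_\infty\|G-F_0\|_1.\tag{14}$$

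If $\varphi$ is 1-Lipschitz and $\varphi(0)=0$, then $[B_S\varphi]_S\le1$ and $\|B_S\varphi-\varphi\|_\infty\le S^{-1/2}$. Apply (9) to $B_S\varphi$ with $S=\lceil n^{9/5}\rceil$, and take the supremum over $\varphi$. On $\mathcal A\cap\{m\le n^{9/5}\}$ this gives $\|F-F_n\|_1\le Cn^{-1/25}$, and hence

$$\|F-F_0\|_\infty\le Cn^{-1/50}.\tag{15}$$

By (4), there are integers $M_n\le\log^4n$ with $M_n/\log^3n\to\infty$ and $d_{M_n}\ge n^{-1/100}$. Therefore $m>M_n$ on $\mathcal A$. This is our only use of (4). Since $R(S)/S\to0$ uniformly in $S>M_n$, (12) yields

$$\Delta(S)/S\le\Lambda_n+o(1)\le C\log n\qquad(S>M_n).\tag{16}$$

Next put $d=n^{-1}\sum_i\int|x-X_i|\beta_{K_i,m}(x)\,dx$. For $m\ge2$, Hoeffding's inequality gives

$$\beta_{k,m}(x)\le m\exp\big[-2(m-1)\{x-k/(m-1)\}^2\big].$$

Also $Z^{-1}\le e^{\Delta(m)}$, because $\hat L_m\ge1$. By (P1), the event

$$2(m-1)\sum_i\{X_i-K_i/(m-1)\}^2>n\log m+3\Delta(m)$$

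has probability at most $n^{-2}$. Outside it, $d^2\le C\{\log m+\Delta(m)/n\}/m$. In particular,

$$\mathbb E^Xd=o(1).\tag{17}$$

If $m>n^{9/5}$, the same bound gives $\|H-F_n\|_1\le d\le n^{-4/5}$. Then (14) gives $\|H-F_n\|_\infty\le Cn^{-1/4}\log n$, so that $\|H-F_n\|^2=o(1/n)$.

It remains to treat the events $\mathcal A_M=\mathcal A\cap\{M/2<m\le M,\ m\le n^{9/5}\}$, where $M$ is a power of two in $(M_n,2n^{9/5}]$.

*Step 3: splitting the test functions.* Let $\Phi$ be the set of absolutely continuous $\varphi$ with $\varphi(0)=0$ and $\|\varphi'\|\le1$. Then

$$\|H-F_n\|=\sup_{\varphi\in\Phi}|(P_n-P_h)\varphi|.$$

Note that $\int\tilde\varphi'^2d\theta\le\|\varphi'\|^2$. By discretizing the first $O(M^{1/2})$ cosine coefficients, we obtain a set $\Phi_M\subset\Phi$ with at most $e^{CR(M)}$ elements such that each $\varphi\in\Phi$ has a $\varphi_0\in\Phi_M$ with $\int(\tilde\varphi-\tilde\varphi_0)^2d\theta\le1/M$.

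Put $\chi=\varphi-B_M\varphi_0$. Jensen's inequality gives $\|(B_M\varphi_0)'\|\le1$, so $\|\chi'\|\le2$. If $MY$ is binomial$(M,x)$, the Cauchy–Schwarz and Hoeffding inequalities give

$$\begin{aligned}(B_M\varphi_0-\varphi_0)^2(x)&\le\int\varphi_0'(u)^2\,\mathbb E\big[|Y-x|;\,|Y-x|\ge|u-x|\big]\,du\\&\le\{2x(1-x)/M\}^{1/2}\int\varphi_0'(u)^2e^{-M(u-x)^2}du.\end{aligned}$$

Integrating against $d\theta=\{x(1-x)\}^{-1/2}dx$ gives at most $C/M$. Thus $\tilde\chi=\sum_{j\ge0}c_j\cos j\theta$ satisfies

$$\sum_j(M+j^2)c_j^2\le C.\tag{18}$$

With $T(\varphi_0)=(P_n-P_h)B_M\varphi_0$, we have

$$(P_n-P_h)\varphi=T(\varphi_0)+(P_n-P_f)\chi+(P_f-P_h)\chi.\tag{19}$$

*Step 4: the first term of (19).* Write $\Delta=\Delta(2M)$ and $\kappa=1+M^{1/2}(D_n+\Delta/n)$. Fix $\varphi\in\Phi_M$ and $|t|\le M^{1/4}$, and put $\psi=B_M\varphi$. Define

$$g=B_M(e^{t\varphi})\sum_kw_ke^{-t\langle\beta_{k,m},\psi\rangle}\beta_{k,m}\in\mathcal K_{2M-1}.$$

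Since $e^{t\psi}\le B_M(e^{t\varphi})$, summing over the labels in (P1) and using (8) gives

$$\mathbb E^X\big[e^{ntT(\varphi)};\mathcal A_M\big]\le Z^{-1}\int_{\mathcal A_M}L(g)\,d\mu\le e^{\Delta}\sup_{\mathcal A_M}\Big(\int g\Big)^n.\tag{20}$$

To bound $\int g$, draw $\xi$ from $\beta_{k,m}$ and then let $MY_k$ be binomial$(M,\xi)$. Put $y_k=(k+1)/m$ and $\zeta_k=\varphi(Y_k)-\varphi(y_k)$. Then

$$\int g=\sum_kw_k\,\mathbb Ee^{t(\zeta_k-\mathbb E\zeta_k)}.$$

The variable $\xi$ is a uniform order statistic. By the DKW and Hoeffding inequalities, $U_k=M^{1/2}|Y_k-y_k|$ therefore has Gaussian tails, uniformly in $k$, $m$ and $M$. Moreover,

$$\zeta_k^2\le M^{-1/2}U_k\int\varphi'(u)^2\,1\{M^{1/2}|u-y_k|\le U_k\}\,du,\qquad|t\zeta_k|\le U_k^{1/2}.$$

With $\omega_u(y)=\{1+M(y-u)^2\}^{-1}$, it follows that

$$\log\mathbb Ee^{t(\zeta_k-\mathbb E\zeta_k)}\le t^2\,\mathbb E\big[\zeta_k^2e^{|t\zeta_k|}\big]\le Ct^2M^{-1/2}\int\varphi'(u)^2\omega_u(y_k)\,du.$$

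The right side is bounded by a constant, so

$$\int g\le1+Ct^2M^{-1/2}\sup_u\sum_kw_k\omega_u(y_k).$$

By Jensen's inequality, $\mathbb E\omega_u(Y_k)\ge c\,\omega_u(y_k)$. The last sum is therefore at most $CP_f(B_M\omega_u)$. The polynomial $B_M\omega_u$ has coefficients in $[0,1]$, integral at most $CM^{-1/2}$ and total variation at most 2. Hence $P_n(B_M\omega_u)\le CM^{-1/2}+2D_n$. By (10), $P_f(B_M\omega_u)\le C\kappa M^{-1/2}$ on $\mathcal A_M$. The right side of (20) is thus at most $\exp(\Delta+Cnt^2\kappa/M)$.

Take $t=\pm\{M\Delta/(\kappa n)\}^{1/2}$, which is allowed because $\kappa\ge M^{1/2}\Delta/n$. Markov's inequality, a union bound over $\Phi_M$ and (7) show that, on $\mathcal A_M$ outside an event of probability $n^{-3}$,

$$n\max_{\Phi_M}T^2\le\frac{C\kappa\Delta}M=C\Big(\frac\Delta M+\frac{D_n\Delta}{M^{1/2}}+\frac{\Delta^2}{nM^{1/2}}\Big).$$

By (2) and (12), $\Delta\le C\{\min(M,n^a)+M^{1/2}\}\log^2n$. Up to logarithmic factors, the last two terms are bounded by $n^{(a-1)/2}+n^{3a/2-1}+n^{-1/10}$. By (16), we conclude that $n\max T^2\le C\Lambda_n+o(1)$. There are only $O(\log n)$ values of $M$, so all the exceptional events may be discarded.

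*Step 5: the second term of (19).* Let $N_0$ be the smallest power of two with $N_0^2\ge M$, and $N_1$ the largest power of two not exceeding $n^{99/100}$. Split the cosine series of $\chi$ into a block $\chi_{N_0}$ with $j\le N_0$, blocks $\chi_N$ with $N/2<j\le N$ for $N=2N_0,4N_0,\dots,N_1$, and a tail.

Each $\chi_N$ is a polynomial in $x$ of degree at most $N$. Put $z_N^2=N^2\int\tilde\chi_N^2\,d\theta$. By (18), $\sum_Nz_N^2\le C$. The Cauchy–Schwarz inequality gives $\|\chi_N\|_\infty\le Cz_NN^{-1/2}$, and bounds the total variation of $\chi_N^2$ by $2z_N^2/N$. Hence

$$P_n\chi_N^2\le C(1+ND_n)z_N^2/N^2.$$

For $S\ge\max(M,2N)$, (9) and Lemma 1(ii) now yield

$$n^{1/2}|(P_n-P_f)\chi_N|\le Cz_N\left[\frac{\{(1+ND_n)\Delta(2S)\}^{1/2}}N+\frac{e^{6N^2/S}\Delta(2S)}{(nN)^{1/2}}\right].\tag{21}$$

Fix $b$ with $a/2<b<1/3$, and put $\gamma=(1-3b)/4$.

For $N\le n^b$, take

$$S=S_N=\max\big\{M,\lceil6N^2/(\gamma\log n)\rceil\big\}.$$

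Since $\log^3n\le M\le N^2$, we have $2N\le S_N\le N^2$. Also $e^{6N^2/S_N}\le n^\gamma$ and $ND_n\le1$. By (16), the ratio of the second term in (21) to the first is at most $Cn^\gamma(N^3n^{-1}\log n)^{1/2}=o(1)$. By (16) and the Cauchy–Schwarz inequality, the square of the sum of (21) over these $N$ is at most

$$C\{\Lambda_n+o(1)\}\sum_N\frac{S_N}{N^2}\le C\{\Lambda_n+o(1)\}\sum_N\Big(\frac M{N^2}+\frac1{\log n}\Big)\le C\Lambda_n+o(1),$$

because there are $O(\log n)$ blocks.

For $n^b<N\le N_1$, take $S=N^2$. Then $\Delta(2S)\le n^a+CN\log^{3/2}n$. Up to logarithmic factors, the square of the bracket in (21) is at most

$$n^{a-2b}+n^{-b}+n^{a-1/2-b}+n^{2a-1-b}+n^{-1/100}.$$

All the exponents are negative, so these blocks contribute $o(1)$.

For the tail, let $G$ be the odd $2\pi$-periodic extension of $\tilde F-\tilde F_n$. After integration by parts, the contribution of the tail to $(P_n-P_f)\chi$ is at most $C$ times the $L^2$ norm of the part of the Fourier series of $G$ beyond frequency $N_1$. The variation of $G$ over a period is at most 4. By Jackson's inequality in $L^2$ and (15), the square of that norm is at most

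$$C\sup_{|u|\le1/N_1}\int_{-\pi}^{\pi}\{G(\theta+u)-G(\theta)\}^2d\theta\le C\|G\|_\infty/N_1\le Cn^{-101/100}.$$

Altogether, $n\{(P_n-P_f)\chi\}^2\le C\Lambda_n+o(1)$ on $\mathcal A_M$, uniformly over $\chi$ satisfying (18).

*Step 6: the third term of (19).* Let $\xi_j$ be the value of $P_f-P_h$ at the polynomial $\cos j\theta$. By (18),

$$\{(P_f-P_h)\chi\}^2\le C\sum_j\frac{\xi_j^2}{M_n+j^2}.$$

By (P3), the right side has expectation at most $Cn^{-1}M_n^{-1/2}=o(1/n)$. This completes the proof of (13), and hence of (5). The last assertion follows because $\mathrm{MISE}[F_n]=n^{-1}\int F_0(1-F_0)$. □

**Proof of Theorem 2** Let $G_i$ be the distribution function of $\beta_{K_i,m}$. By Dirichlet conjugacy, a posterior draw can be represented, given $(m,K)$, as

$$F=VF^\circ+(1-V)\sum_iW_iG_i.$$

Here $F^\circ$ is a prior draw of order $m$, $V$ is beta$(\alpha([0,1]),n)$, and $W$ is Dirichlet$(1,\dots,1)$. They are independent, and the law of $W$ does not depend on $(m,K)$ or on the data.

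Put $I_i(x)=1\{X_i\le x\}$, and let $F^*=\sum_iW_iI_i$ be the Bayesian bootstrap. Then

$$\|F-F^*\|\le V+\|H-F_n\|+\Big\|\sum_i(W_i-1/n)(G_i-I_i)\Big\|.$$

Given $(m,K)$, the last term has mean square at most $n^{-2}\sum_i\|G_i-I_i\|_1=d/n$. Since $\mathbb EV^2=O(n^{-2})$, (13) and (17) give $n\,\mathbb E\|F-F^*\|^2\to0$.

By Lo (1987), the conditional law of $n^{1/2}(F^*-F_n)$ converges almost surely to that of $\mathbb B\circ F_0$ in the uniform topology. This proves (6). By Theorem 1, the centre $F_n$ may be replaced by $\hat F$, and $n^{1/2}(\hat F-F_0)$ has the same limit in $L^2$. The distribution function of $\|\mathbb B\circ F_0\|$ is continuous and strictly increasing on $(0,\infty)$, so the coverage statement follows. □

**Proof of Theorem 3** *Construction.* We use a Legendre analogue of a Riesz product. Put $K=14s+70=2/\varepsilon$ and $N_i=4^i$. Let $r$ run through the sufficiently large powers of 10, and set $n_r=4^{2Kr}$ and $\tau_r^2=c_1\ell_{n_r}$, with $c_1>0$ small and fixed below. By (2), we may assume $c\le\tau_r^2\le r$. Define

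$$\rho_i=\tau_rN_i(rn_r)^{-1/2}\quad\text{if }6r<i\le7r\text{ for one of these }r,$$

and $\rho_i=N_i^{-K}$ otherwise. Then $N_i^{-K}\le\rho_i\le N_i^{1-K/7}=N_i^{-2s-9}$ for all $i$. Put

$$g_j=\prod_{i=1}^j(1+\rho_ie_{N_i}),\qquad f_0=\lim_jg_j.$$

Markov's inequality for polynomials gives $\sum_i\rho_i\|e_{N_i}\|_{C^s}<\infty$, so the product converges in $C^s$. Also $\sum_i\rho_i\|e_{N_i}\|_\infty<e^{-6}$, so every subproduct lies in $[0.9,1.1]$. Since $\deg g_{i-1}<N_i/3$, each $g_j$ integrates to one. Thus $f_0$ is a positive $C^s$ density and satisfies (3).

For $i\ge2$, counting degrees gives

$$\langle f_0,e_{N_i}\rangle=\rho_i\int g_{i-1}e_{N_i}^2\ge0.9\rho_i,\qquad|\langle f_0,e_{N_i-2}\rangle|=\rho_i\Big|\int(g_{i-1}-1)e_{N_i}e_{N_i-2}\Big|\le0.1\rho_i.$$

We have

$$\int_0^xe_j=\frac1{2(2j+1)^{1/2}}\left\{\frac{e_{j+1}(x)}{(2j+3)^{1/2}}-\frac{e_{j-1}(x)}{(2j-1)^{1/2}}\right\}\qquad(j\ge1),$$

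so integration by parts yields

$$|\langle F_0,e_{N_i-1}\rangle|\ge c\rho_i/N_i.\tag{22}$$

Hence $d_m\ge cm^{-K-1}$, and (4) holds.

*The selected order is small.* Take $n=n_r$ and $M=4^{4r}=n^\varepsilon$. By Lemma 1(ii), the $i$th factor of $g_r$ belongs to $\mathcal K_{N_i^2-1}$. Thus $g_r\in\mathcal C_{2\cdot16^r}$, and (P2) and (2) give

$$Z\ge L(g_r)e^{-o(M)}.\tag{23}$$

For $m>M$, let $j\ge r$ be the largest index with $N_j\le2J(m)$. Every term of

$$f_0/g_j-1=\sum_{i>j}\rho_ie_{N_i}\,g_{i-1}/g_j\tag{24}$$

is orthogonal to the polynomials of degree at most $J(m)$. By Lemma 1(i), $\int ff_0/g_j\le1+n^{-2}$ for all $f\in\mathcal C_m$. Therefore

$$\mathbb E[Z_m/L(g_j)]\le2.\tag{25}$$

The terms of (24) are also orthogonal to $g_j^2/g_r$, because $\deg(g_{i-1}g_j/g_r)<2N_i/3$. Hence

$$\int\frac{f_0g_j}{g_r}=\int\frac{g_j^2}{g_r}=1+\int\frac{(g_j-g_r)^2}{g_r}\le1+C\Big(\sum_{r<i\le j}\rho_i\Big)^2.$$

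The indices outside $(6r,7r]$ contribute at most $Cn^{-1/2}$ to this sum. The others contribute at most $2\tau_r(rn)^{-1/2}\min(N_j,N_{7r})$. Now $\min(N_j,N_{7r})^2\le Cmr$: use $N_j\le2J(m)$ when $m\le n$, and $N_{7r}^2\le n$ when $m>n$. It follows that

$$\mathbb E[L(g_j)/L(g_r)]\le C\exp(C_1\tau_r^2m),\tag{26}$$

where $C_1$ depends only on $K$. Choose $c_1\le1/(2C_1)$, so that $C_1\tau_r^2m\le\lambda(m)/2$ for $m>M$.

Apply Markov's inequality to (25) and (26), each with a factor $m^2$, and use Lemma 2. With probability at least $1-C/M$,

$$\hat L_m\le m^4e^{CR(m)+\lambda(m)/2}L(g_r)\quad\text{for all }m>M.$$

In this range $\lambda(m)\ge cm$ and $R(m)=o(m)$ uniformly. On the same event, (P2) and (23) therefore give $\mathbb P^X(m>M)\le n^{-2}$.

*The resulting bias.* Let $Q$ be the projection on the orthogonal complement of the polynomials of degree at most $M$. Then $QF=0$ when $m\le M$, so $\|Q\hat F\|\le n^{-2}$ with probability tending to one. By (22),

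$$n\|QF_0\|^2\ge cn\sum_{6r<i\le7r}\rho_i^2/N_i^2=c\tau_r^2.$$

On the other hand, $n\,\mathbb E\|Q(F_n-F_0)\|^2=\mathbb E\|Q(I_1-F_0)\|^2\to0$. The two inequalities of the theorem follow.

Finally, $n\|Q(F-F_n)\|^2\ge c$ with posterior probability tending to one. Since $Q\to0$ uniformly on compact subsets of $L^2$, this is incompatible with (6). □

**Proof of Theorem 4** Lorentz (1963) proved that a strictly positive function in the Hölder class of order $s$ is within uniform distance $O(S^{-s/2})$ of $\mathcal K_{S-1}$. Take $S_0=\lceil n^{2/(2s+1)}\rceil$. Lemma 4 then applies with $v=O(S_0^{-s})$ and gives $Z\ge L(f_0)e^{-CR(S_0)}$ with probability tending to one.

Put $S_1=\lceil S_0\log^4n\rceil$. The prior probability of $\{m>S_1\}$ is at most $\exp(-cS_0^{1/2}\log^2n)$. By Markov's inequality, its posterior probability is at most $n^{-2}$ with probability tending to one.

Let $E$ be the set where $m\le S_1$ and $\|f^{1/2}-f_0^{1/2}\|>\epsilon_n:=n^{-s/(2s+1)}\log^2n$. Following the square-root device of Walker and Hjort (2001), we use

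$$\int_EL\,d\mu\le\hat L_{S_1}^{1/2}\int_EL^{1/2}d\mu,\qquad\mathbb E\int_E\{L/L(f_0)\}^{1/2}d\mu\le e^{-n\epsilon_n^2/2}.$$

By Lemma 4, $\hat L_{S_1}\le L(f_0)e^{CR(S_1)}$, and $R(S_1)=o(n\epsilon_n^2)$. Thus $E$ also has posterior probability at most $n^{-2}$ with probability tending to one. Convexity of the squared Hellinger distance gives the rate for the posterior mean. The last assertion follows from Theorems 1 and 2. □

**Proof of Theorem 5** We may take $\varepsilon$ small. Here $u=B_{S-1}f_0-f_0$ satisfies

$$0\le u(x)\le CS^{-1/2}e^{-cS(x-1/2)^2}.$$

The right side of (11) is therefore $1+O(S^{-3/2})$. With $S_0=\lceil n^{2/(2\nu+3)}\rceil$, Lemma 4 and (P2) give, with probability tending to one,

$$\mathbb P^X(m>S_0n^{\varepsilon/2})\le\sum_{S>S_0n^{\varepsilon/2}}\exp\{-\lambda(S)+CR(S)+S_0^{\nu+o(1)}\}\le n^{-2}.$$

By Lemma 1(i), $\hat F$ is then within $2n^{-2}$ of a polynomial of degree $J$, where $J^2\le CS_0n^{\varepsilon/2}\log n$.

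The function $F_0$ differs from $(x-1/2)|x-1/2|/2$ by a linear function. By a classical theorem of Bernstein (see Timan 1963, Chap. 7), the uniform distance of $x|x|$ on $[-1,1]$ from the polynomials of degree $J$ is of exact order $J^{-2}$. Hence $\|\hat F-F_0\|_\infty\ge cJ^{-2}-2n^{-2}$, which gives the stated bound. The claim about bands follows because $2/(2\nu+3)<1/2$. □
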